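# Short Proofs for Auditing Demographic Bias in Opaque Rankings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit of an opaque ranking is only as credible as the guarantees behind it. The Condor framework of Ferrara, Abrate, Vitale, and Bonchi rests on a causal classification theorem, supported by two theorems on its Protected Attribution Score (PAS). In this paper, we ask how little is needed to prove them.

We derive the classification from three mutually exclusive situations: the protected attribute does not reach the ranking, reaches it only through the task features, or bypasses them. The proof needs no analysis of colliders and also gives the converse implications. We then reprove both PAS theorems from first principles, under weaker moment and regularity assumptions.

Two conditions must be made explicit, and we show by counterexample that neither can be dropped. The verdict of direct influence requires that no hidden variable feed both the features and the ranking. Convergence of the sample score requires nonzero residuals.

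## 1 INTRODUCTION

When applicants for a job or a loan are ordered by an undisclosed algorithm, an auditor may see only their task-relevant features $X$, their protected attributes $Z$, and the ranking $R$. Condor [7] addresses this situation by testing

$$H_0: Z\perp\!\!\!\perp R\mid X$$

with a normalized covariance of kernel residuals, the PAS. The one theorem in the main text of [7] turns this test, together with a test of $Z\perp\!\!\!\perp R$, into a causal diagnosis. Two more theorems, in its appendix, describe the PAS at and near $H_0$.

We give short, self-contained proofs of all three, keeping the numbering of the manuscript version of [7]. Our contributions are the following.

**(1) Causal interpretation (Theorem 1).** The original proof starts from each of four test outcomes and lists the chains, forks, and colliders that could explain it. We start from three exhaustive possibilities for the graph and compute the outcome of each. No list of candidate graphs has to be checked for completeness, and the d-separation theorem is not used.

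**(2) Null alignment (Theorem 2).** One conditional expectation proves the population claim. One three-term inequality, proved here, gives the sample claim for both U- and V-statistics. The fourth-moment assumptions disappear.

**(3) Local sensitivity (Theorem 3).** The original proof uses a degenerate kernel of order two, a second-order Le Cam expansion on a product space, and a polarization lemma. We take one first derivative of the mean of a fixed bounded function, and square afterwards.

## 2 RELATED WORK

The only earlier proofs of the three statements that we know of are those of [7], a paper also included in the thesis [6]. Our tools are classical, and our contribution is the shorter route through them.

**Causal discovery with three variables.** Case (III) of Theorem 1 is the pattern behind Cooper's local causal discovery algorithm [4]. Short proofs for that pattern, based on graphical separation, appear in [11, 17]. Deducing independence from disjoint sets of noise variables is the textbook argument for the Markov property of structural models [12]. Example 2 below is the familiar instrumental-variable graph [12].

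**Covariances of residuals.** That conditional independence makes residuals uncorrelated is classical [5]. It underlies the tests in [1, 10, 14, 18], of which [1, 10] are closest to our treatment of the statistic as the norm of a Hilbert-valued average. The link between distance and kernel covariances is due to [13]. The cancellation of a regression error against the other residual, which drives our proof of Theorem 3, is the orthogonality exploited in [3, 14].

**Asymptotic tools.** Differentiating a mean by factoring a difference of densities is standard in the theory of differentiability in quadratic mean [16]. See [2, Lemma 2] for a scalar statement and [9] for Hilbert-valued parameters. Our Lemma 1 combines truncation with Hoeffding's count of overlapping tuples [8].

## 3 PRELIMINARIES

Let $W=(R,Z,X)$ have law $P$. Let $\phi_R,\phi_Z$ be measurable, square-integrable feature maps into real separable Hilbert spaces. The *residuals* are the following functions of $w=(r,z,x)$:

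$$u(w)=\phi_R(r)-\mathbb E[\phi_R(R)\mid X=x],\qquad v(w)=\phi_Z(z)-\mathbb E[\phi_Z(Z)\mid X=x].$$

Tensors carry the Hilbert–Schmidt inner product, so $\|a\otimes b\|=\|a\|\,\|b\|$. We write $\|\cdot\|_p$ for the $L_p$ norm and $C(a,b)=\mathbb E[a\otimes b]-\mathbb Ea\otimes\mathbb Eb$ for the covariance.

**Definition 1 (Population score).** In the normalization of [7],

$$\mathrm{PAS}_\star^2=\frac{\|C(u,v)\|^2}{\|C(u,u)\|\,\|C(v,v)\|}, \tag{1}$$

with value $0$ when the denominator vanishes.

The trace of $C(u,u)$ is $\mathbb E\|u\|^2$, and likewise for $v$. So the denominator is positive exactly when neither residual is almost surely zero.

**Definition 2 (Sample score).** Let $W_1,\dots,W_n$ be i.i.d. with law $P$. For Hilbert-valued maps $a,b$, put $a_i=a(W_i)$ and $b_i=b(W_i)$, with sample means $\bar a,\bar b$. Let $D_n(a,b)$ be either the V-statistic or the U-statistic for $\|C(a,b)\|^2$:

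$$\Big\|\frac1n\sum_i a_i\otimes b_i-\bar a\otimes\bar b\Big\|^2
\qquad\text{or}\qquad
\operatorname*{avg}_{i,j,k,l\text{ distinct}}\big\langle a_i\otimes(b_i-b_j),\,a_k\otimes(b_k-b_l)\big\rangle .$$

Set $\rho_n(a,b)=D_n(a,b)\big/\sqrt{D_n(a,a)D_n(b,b)}$ if both factors under the root are positive, and $\rho_n(a,b)=0$ otherwise.

These are the statistics of [7]. Indeed, double-centering the matrix $(\|a_i-a_j\|^2)_{ij}$ gives $(-2\langle a_i-\bar a,a_j-\bar a\rangle)_{ij}$. The distance covariance in Algorithm 1 of [7] is therefore four times the V-statistic, and that algorithm returns $\rho_n$. Expanding the U-statistic gives the usual unbiased version [15]. The ratio $\rho_n$ estimates $\mathrm{PAS}_\star^2$, and taking a square root does not affect convergence to zero.

We use one analytic fact repeatedly. On any measure space,

$$a_n\to a\ \text{ and }\ b_n\to b\ \text{ in }L_2\quad\Longrightarrow\quad a_n\otimes b_n\to a\otimes b\ \text{ in }L_1. \tag{2}$$

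This holds because Cauchy–Schwarz bounds the $L_1$ distance by $\|a_n-a\|_2\|b_n\|_2+\|a\|_2\|b_n-b\|_2$.

## 4 PAS CHARACTERIZATION

We explain here why the two PAS guarantees hold. Their statements and proofs are in the Appendix.

**Null Alignment.** Under $H_0$, the residual $v$ has mean zero even given $(R,X)$, so it is uncorrelated with $u$. The sample statistics are built from averages, which obey the law of large numbers even when their summands are perturbed by a vanishing amount in $L_1$ (Theorem 2).

**Local Sensitivity.** Perturbing the ranking changes both the law of the data and the regression of $\phi_R(R)$ on $X$. The second change is a function of $X$, so it is uncorrelated with $v$. The cross-covariance is thus exactly the mean of the *fixed* function $u\otimes v$, and a first derivative suffices (Theorem 3).

In [7], convergence of the sample score is also asserted when a residual vanishes. That part of the claim is false.

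**Example 1.** Let $X,Z$ be independent fair signs, let $R=X$, and use identity feature maps. Then $H_0$ holds, $u=0$, and $v(w)=z$. The maps $u_n(w)=z/n$ and $v_n(w)=z$ are uniformly bounded and converge to $u$ and $v$, so they meet the hypotheses of [7, Theorem 2]. By scaling, $\rho_n(u_n,v_n)=1$ whenever $D_n(v,v)>0$. This event has probability tending to one, by (3) below.

## 5 CAUSAL INTERPRETATION

Consider a structural causal model on a finite directed acyclic graph whose nodes include $Z,X,R$ and possibly hidden variables. Each node $N$ is a function of its parents and of its own noise $\varepsilon_N$, and the noises are independent. By substitution, each node is a function of its own noise and those of its ancestors. The assumptions of [7] are:

1. $X$ is a cause (an ancestor) of $R$.
2. $R$ is not a cause of $X$.
3. $Z$ has no ancestors.

As in [7], open paths are assumed to produce dependence. This is *faithfulness*, and we need only the following instance of it.

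**(F)** A directed path from $Z$ to $R$ makes them dependent. If the path avoids $X$, they are also dependent given $X$.

**Definition 3 (Types of influence).** A *route* is a directed path from $Z$ to $R$. Suppressing hidden intermediate nodes, we say that:

- $Z$ is *unrelated* to $X\to R$ if there is no route;
- $Z\to X\to R$ if there is a route and every route passes through $X$;
- $Z\to R$ if some route avoids $X$.

A *confounder* is a hidden ancestor of $X$ that has a directed path to $R$ avoiding $X$.

In stating assumption 1, Ferrara et al. specify that the ranker has no information besides $X$ and $Z$. This excludes confounders. If the parents of $R$ lie in $\{X,Z\}$, then by assumption 3 the only directed path into $R$ that can avoid $X$ is the edge from $Z$. We state the condition separately because only case (IV) and the converses use it.

Write $S1$ for $Z\perp\!\!\!\perp R$ and $S2$ for $Z\perp\!\!\!\perp R\mid X$.

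**Theorem 1.** *Assume 1–3 and (F). Then:*

- *(I) $S1\wedge S2$ implies that $Z$ is unrelated to $X\to R$, and $Z\perp\!\!\!\perp(X,R)$;*
- *(II) $S1\wedge\neg S2$ cannot occur;*
- *(III) $\neg S1\wedge S2$ implies $Z\to X\to R$;*
- *(IV) $\neg S1\wedge\neg S2$ implies $Z\to R$, provided there is no confounder.*

*When there is no confounder, (I), (III), and (IV) are equivalences.*

**Proof.** Exactly one of the following holds.

*(a) There is no route.* Then $Z$ is not an ancestor of $R$, nor, by assumption 1, of $X$. So $(X,R)$ is a function of noises other than $\varepsilon_Z$, while $Z$ is a function of $\varepsilon_Z$ alone. Hence $Z\perp\!\!\!\perp(X,R)$, which gives $S1$ and $S2$.

*(b) There are routes, all through $X$.* By (F), $S1$ fails. Suppose there is no confounder. Let $B$ consist of $R$ and all nodes with a directed path to $R$ avoiding $X$. Parents of nodes in $B$ lie in $B\cup\{X\}$, so substitution gives $R=f(X,\varepsilon_B)$, where $\varepsilon_B=(\varepsilon_N)_{N\in B}$. The set $B$ contains neither $X$ nor $Z$. By assumption 2 and the absence of confounders, it contains no ancestor of $X$. Thus $\varepsilon_B$ is independent of $(X,Z)$, which gives $S2$.

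*(c) Some route avoids $X$.* By (F), both $S1$ and $S2$ fail.

So $S1$ forces (a), proving (I) and (II), and $\neg S1\wedge S2$ forces (b), proving (III). Without confounders, (a), (b), and (c) yield three distinct outcomes, which proves (IV) and the converses. □

The proviso in (IV) does not follow from assumptions 1–3 and (F).

**Example 2.** Let $Z,Q,e_1,e_2$ be independent standard normal variables, with $Q$ hidden, and set

$$X=Z+Q+e_1,\qquad R=X+2Q+e_2.$$

Then $\operatorname{Cov}(Z,R)=1$ and $\operatorname{Cov}(Z,R\mid X)=1-\tfrac53\neq0$. Assumptions 1–3 and (F) hold, and both $S1$ and $S2$ fail, yet the only route passes through $X$. The restriction in [7] on the ranker's information must therefore be read as a hypothesis.

## 6 CONCLUSIONS

The causal diagnosis of Condor follows from asking whether a directed path joins $Z$ to $R$, and whether one avoids $X$. Its two statistical guarantees follow from working with the residual covariance before taking its squared norm. The proofs also mark two limits for auditors: a hidden input shared by $X$ and $R$ can imitate direct influence, and the normalized sample score need not vanish when $X$ determines $R$.

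## A APPENDIX

**Theorem 2 (Null alignment and sample convergence).** *Suppose $Z\perp\!\!\!\perp R\mid X$. Then $C(u,v)=0$, and so $\mathrm{PAS}_\star=0$.*

*Let $u_n,v_n$ be measurable maps with $u_n\to u$ and $v_n\to v$ in $L_2(P)$. For both the U- and the V-statistic, $D_n(u_n,v_n)\to0$ in probability. If neither $u$ nor $v$ is almost surely zero, then $\rho_n(u_n,v_n)\to0$ in probability.*

**Proof.** *Population.* Conditional independence gives $\mathbb E[v\mid R,X]=\mathbb E[v\mid X]=0$. Since $u$ is a function of $(R,X)$,

$$C(u,v)=\mathbb E\big[u\otimes\mathbb E[v\mid R,X]\big]=0.$$

*Sample.* We show that, whenever maps $a_n\to a$ and $b_n\to b$ in $L_2(P)$,

$$D_n(a_n,b_n)\to\|C(a,b)\|^2\quad\text{in probability}. \tag{3}$$

For the V-statistic, use (2) and apply Lemma 1 below, with $m=1$, to $a_n\otimes b_n$, $a_n$, and $b_n$.

For the U-statistic, let $M_n(w,w')=a_n(w)\otimes(b_n(w)-b_n(w'))$, and define $M$ likewise from $a,b$. Then $\mathbb EM=C(a,b)$, and $M_n\to M$ in $L_1$ by (2). By independence, the $L_1$ distance between

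$$\langle M_n(W_1,W_2),M_n(W_3,W_4)\rangle\quad\text{and}\quad\langle M(W_1,W_2),M(W_3,W_4)\rangle$$

is at most $\|M_n-M\|_1(\|M_n\|_1+\|M\|_1)\to0$. The second variable has mean $\|C(a,b)\|^2$, so Lemma 1 with $m=4$ gives (3).

By (3), the numerator of $\rho_n(u_n,v_n)$ tends to $0$. Its denominator tends to $\|C(u,u)\|\,\|C(v,v)\|$, which is positive when neither residual vanishes. □

A family of laws $P_\delta$ with densities $p_\delta$ with respect to a measure $\mu$ is *differentiable in quadratic mean* (DQM) at $0$, with score $S\in L_2(P_0)$, if

$$\frac{\sqrt{p_\delta}-\sqrt{p_0}}{\delta}\to\tfrac12S\sqrt{p_0}\quad\text{in }L_2(\mu)\text{ as }\delta\to0 .$$

We write $\mathbb E_\delta$, $C_\delta$, and $\mathrm{PAS}_\star(\delta)$ for quantities computed under $P_\delta$.

**Theorem 3 (Quadratic sensitivity).** *Let $\phi_R,\phi_Z$ be bounded. Let $(P_\delta)$ be laws of $W$ with a common $(Z,X)$-marginal, DQM at $0$ with score $S$, and suppose $Z\perp\!\!\!\perp R\mid X$ under $P_0$. Let $u,v$ be the residuals under $P_0$, and assume $T:=\mathbb E_0[S\,u\otimes v]\neq0$. Then*

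$$\mathrm{PAS}_\star^2(\delta)=c\,\delta^2+o(\delta^2),\qquad c=\frac{\|T\|^2}{\|C_0(u,u)\|\,\|C_0(v,v)\|}>0.$$

**Proof.** Since the law of $(Z,X)$ is fixed, the residuals under $P_\delta$ are $u-d_\delta$ and $v$, where $d_\delta=\mathbb E_\delta[u\mid X]$. Choose versions of $u,v,d_\delta$ bounded everywhere by one constant $\kappa$. By DQM and (2),

$$\frac{p_\delta-p_0}{\delta}=\frac{\sqrt{p_\delta}-\sqrt{p_0}}{\delta}\,\big(\sqrt{p_\delta}+\sqrt{p_0}\big)\to Sp_0\quad\text{in }L_1(\mu). \tag{4}$$

In particular, $\|p_\delta-p_0\|_1\to0$.

*Numerator.* We have $\mathbb E_\delta[d_\delta\otimes v]=0$ because $\mathbb E_\delta[v\mid X]=0$. Also $\mathbb E_0[u\otimes v]=0$ by Theorem 2. As $u\otimes v$ is bounded, (4) gives

$$\frac{C_\delta(u-d_\delta,v)}{\delta}=\int u\otimes v\;\frac{p_\delta-p_0}{\delta}\,d\mu\to T .$$

*Denominator.* The covariance $C_\delta(v,v)$ does not depend on $\delta$. Conditioning on $X$ gives

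$$C_\delta(u-d_\delta,u-d_\delta)=\mathbb E_\delta[u\otimes u]-\mathbb E_\delta[d_\delta\otimes d_\delta].$$

The first term tends to $C_0(u,u)$, as $u$ is bounded. Since $\mathbb E_0[u\mid X]=0$, the norm of the second is at most

$$\mathbb E_\delta\|d_\delta\|^2=\mathbb E_\delta\langle d_\delta,u\rangle-\mathbb E_0\langle d_\delta,u\rangle\le\kappa^2\|p_\delta-p_0\|_1\to0 .$$

Finally, $T\ne0$ implies that neither $u$ nor $v$ vanishes $P_0$-almost surely, so the limiting denominator is positive. Substituting in (1) completes the proof. □

**Recovering the original statement.** Theorem 3 of [7] concerns $R_\delta=\varphi(g(X)+\delta h(Z)+\eta)$, with $\eta\perp\!\!\!\perp Z\mid X$, bounded kernels, and DQM. Bounded kernels have bounded feature maps, and the law of $(Z,X)$ is fixed. Moreover $R_0$ is a function of $(X,\eta)$, so $Z\perp\!\!\!\perp R_0\mid X$. The tensor assumed nonzero there is

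$$A=\mathbb E_0[(Su)\otimes v]+\mathbb E_0[u\otimes(Sv)]=2T.$$

Our Theorem 3 therefore applies. It uses neither smoothness of $\varphi$, nor characteristic kernels, nor the moment conditions on $\eta$.

The equivalent form of non-degeneracy stated in [7] also follows. Put $F=u\otimes v$ and $S_i=S(W_i)$ for independent $W_1,W_2\sim P_0$. Since $\mathbb E_0F=0$,

$$\mathbb E_0\big[\langle F(W_1),F(W_2)\rangle(S_1+S_2)^2\big]=2\big\langle\mathbb E_0[S^2F],\mathbb E_0F\big\rangle+2\|T\|^2=\tfrac12\|A\|^2 .$$

**Lemma 1 (Averages with converging summands).** *Fix $m\ge1$, and let $F_n\to F$ in $L_1(P^m)$, with values in a separable Hilbert space. Let $\mathcal A_n$ denote the average over all tuples $(W_{i_1},\dots,W_{i_m})$ with distinct indices in $\{1,\dots,n\}$. Then $\mathbb E\|\mathcal A_nF_n-\mathbb EF\|\to0$.*

**Proof.** Let $G=F\,\mathbf 1\{\|F\|\le t\}$. The values of $G-\mathbb EG$ on disjoint tuples are independent and centered, and at most a fraction $m^2/n$ of pairs of tuples overlap. Expanding the square gives $\mathbb E\|\mathcal A_nG-\mathbb EG\|^2\le m^2t^2/n$. Hence

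$$\mathbb E\|\mathcal A_nF_n-\mathbb EF\|\le\|F_n-G\|_1+\frac{mt}{\sqrt n}+\|G-F\|_1 .$$

Let $n\to\infty$, and then $t\to\infty$. □

## REFERENCES

[1] Luca Bergen, Dino Sejdinovic, and Vanessa Didelez. 2026. The Generalised Kernel Covariance Measure. arXiv:2604.03721.

[2] Yuxi Chen, Edward H. Kennedy, and Sivaraman Balakrishnan. 2026. On the Equivalence between Neyman Orthogonality and Pathwise Differentiability. arXiv:2603.15817.

[3] Victor Chernozhukov, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey, and James Robins. 2018. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21, 1, C1–C68.

[4] Gregory F. Cooper. 1997. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery* 1, 2, 203–224.

[5] J.-J. Daudin. 1980. Partial association measures and an application to qualitative regression. *Biometrika* 67, 3, 581–590.

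[6] Antonio Ferrara. 2026. *Statistical and Structural Approaches to Algorithmic Fairness*. Doctoral thesis, TU Graz. arXiv:2606.26200.

[7] Antonio Ferrara, Carlo Abrate, Fabio Vitale, and Francesco Bonchi. 2026. Auditing for Demographic Bias in Opaque Rankings. *PVLDB* 19, 9, 2140–2153.

[8] Wassily Hoeffding. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 3, 293–325.

[9] Alex Luedtke and Incheoul Chung. 2024. One-step estimation of differentiable Hilbert-valued parameters. *Annals of Statistics* 52, 4. arXiv:2303.16711.

[10] Anton Rask Lundborg, Rajen D. Shah, and Jonas Peters. 2022. Conditional independence testing in Hilbert spaces with applications to functional data analysis. *Journal of the Royal Statistical Society: Series B* 84, 5, 1821–1850.

[11] Joris M. Mooij, Sara Magliacane, and Tom Claassen. 2020. Joint Causal Inference from Multiple Contexts. *Journal of Machine Learning Research* 21. arXiv:1611.10351.

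[12] Judea Pearl. 2009. *Causality: Models, Reasoning, and Inference* (2nd ed.). Cambridge University Press.

[13] Dino Sejdinovic, Bharath Sriperumbudur, Arthur Gretton, and Kenji Fukumizu. 2013. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics* 41, 5, 2263–2291.

[14] Rajen D. Shah and Jonas Peters. 2020. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 3, 1514–1538.

[15] Le Song, Alex Smola, Arthur Gretton, Justin Bedo, and Karsten Borgwardt. 2012. Feature selection via dependence maximization. *Journal of Machine Learning Research* 13, 1393–1434.

[16] A. W. van der Vaart. 1998. *Asymptotic Statistics*. Cambridge University Press.

[17] Philip Versteeg, Cheng Zhang, and Joris M. Mooij. 2022. Local Constraint-Based Causal Discovery under Selection Bias. arXiv:2203.01848.

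[18] Kun Zhang, Jonas Peters, Dominik Janzing, and Bernhard Schölkopf. 2011. Kernel-based Conditional Independence Test and Application in Causal Discovery. In *UAI*. 804–813.
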